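# SMOOTHING OF P₀-MAPPINGS AND APPROXIMATION OF UNIQUELY SOLVABLE MULTIVALUED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a continuous mapping on an open box of $\mathbb R^n$ is a $P_0$-function if and only if it is a uniform limit of real-analytic mappings whose Jacobian is everywhere a $P$-matrix. Mollification does not preserve the $P_0$-property, so the proof straightens the level sets of the components instead. The approximating mappings can also be taken of class $C^\infty$ with Jacobians that are triangular up to a permutation depending on the point. They can be taken polynomial if locally uniform convergence suffices. For Lipschitz uniform $P$-functions on $\mathbb R^n$ we obtain derivative bounds of the same order as for a mollification. We then consider complementarity problems given by an upper semicontinuous multifunction with nonempty compact convex values. All positive diagonal regularizations of such a problem are uniquely solvable for every constant term if and only if their solution maps are locally uniform limits of those of polynomial problems with $P$-matrix Jacobians.

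**Mathematics Subject Classification.** 90C33, 49J53, 26B10, 41A29.

*Keywords and phrases.* Multivalued complementarity problem, $P_0$-function, Gale–Nikaidô theorem, smoothing, approximable mappings, graphical convergence.

## 1. INTRODUCTION AND NOTATION

Let $\Phi:\mathbb R^n_+\rightrightarrows\mathbb R^n$ be a multifunction and let $q\in\mathbb R^n$. The associated *multivalued complementarity problem* is

$$\text{find } x\ge 0,\ y\in\Phi(x)\ \text{ with }\ y+q\ge 0,\quad \langle y+q,x\rangle=0. \tag{MCP}$$

When $\Phi$ is a matrix, (MCP) has exactly one solution for each $q$ precisely when all principal minors are positive [18]. The classical nonlinear version of this condition, due to Gale and Nikaidô [8], asks for a differentiable mapping whose Jacobian has positive principal minors everywhere. We call these *GN-mappings*. Moré and Rheinboldt [14] introduced derivative-free counterparts, the $P$- and $P_0$-functions, on which much of the theory of nonmonotone complementarity problems rests [6].

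Flores-Bazán and López [7, Section 6] call a mapping *approximable* by a given class if it is a graphical limit of members of that class. They use this notion to transfer existence results to the limit. We ask what is approximable by GN-mappings. In particular, is the class of Moré and Rheinboldt just the closure of the class of Gale and Nikaidô, or does it contain mappings that cannot be smoothed?

The standard approximation of a continuous $P_0$-function $F$ is $F+\varepsilon\,\mathrm{Id}$. It is injective, which is the basis of the results on weak univalence and regularization in [5, 10, 15], but it is no smoother than $F$. Smoothing methods (see [11] and [6, Chapter 11]) remove the nonsmoothness introduced by reformulating the problem as an equation, and leave that of a general $F$ in place. Criteria for the $P_0$-property through generalized Jacobians are given in [19]. We know of no earlier smoothing theorem for general $P_0$-functions, even Lipschitz ones.

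There are two difficulties. The class is not convex, and mollification can destroy the $P_0$-property at every scale (Example 2.3). Moreover, smoothing a $P$-function means approximating a topological embedding by smooth embeddings, which is impossible for general embeddings in dimension four [4].

We show that smoothing is nevertheless possible in every dimension.

- A continuous mapping on an open set is locally $P_0$ if and only if it is a uniform limit of real-analytic GN-mappings. One may instead use $C^\infty$ mappings whose Jacobian at each point is triangular up to a permutation (Theorem 4.1).
- The continuous $P_0$-functions on a closed box are exactly the locally uniform limits of polynomial GN-mappings of $\mathbb R^n$ (Theorem 4.3).
- Let $\Phi$ be upper semicontinuous with nonempty compact convex values. Uniqueness holds for all positive diagonal regularizations of (MCP) and all $q$ if and only if the regularized solution maps are locally uniform limits of those of polynomial GN-mappings (Theorem 5.2).
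- A Lipschitz uniform $P$-function on $\mathbb R^n$ can be approximated within $\varepsilon$ by uniformly bi-Lipschitz GN-mappings whose derivatives of order $k$ are $O(\varepsilon^{1-k})$ (Theorem 6.1).

Section 2 collects definitions and known facts. Section 3 contains the geometric construction, which ends in the basic lemma. The approximation theorems are proved in Section 4 and applied to (MCP) in Section 5. Section 6 gives the derivative estimates.

We write $I=\{1,\dots,n\}$. The maximum norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$. A *box* is a product of nonempty intervals, and a *cube* is a ball for $|\cdot|$. For a closed box $X$, we denote the projection by $\Pi_X$ and the normal cone at $x$ by $N_X(x)$. The Jacobian of $G$ is $JG$, and the integer part $\lfloor\cdot\rfloor$ acts componentwise. Finally, $\rho_\delta$ is a radial $C^\infty$ probability density supported in $\{|u|\le\delta\}$.

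## 2. DEFINITIONS AND PRELIMINARIES

A multifunction is a *cusco* if it is upper semicontinuous with nonempty compact convex values. A cusco on a closed set has a closed graph and is bounded on bounded sets. *Graphical convergence* means Painlevé–Kuratowski convergence of the graphs [17].

A square matrix is a *$P$-matrix* if its principal minors are positive. We call it *two-layer* if, for some partition $(\alpha,I\setminus\alpha)$ of the indices, it has the form

$$\begin{pmatrix}D_1&B\\0&D_2\end{pmatrix}\qquad\text{with } D_1,D_2 \text{ positive diagonal.}$$

Either part may be empty. Two-layer matrices are clearly $P$-matrices.

**Definition 2.1.** A mapping $F:X\subseteq\mathbb R^n\to\mathbb R^n$ is

- a *$P_0$-function* if for all distinct $x,x'\in X$ there is $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(F_i(x)-F_i(x'))\ge0$;
- a *$P$-function* if the same holds with strict inequality;
- *locally $P_0$* if it is a $P_0$-function on a neighborhood of each point;
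- a *GN-mapping* if $X$ is open, $F$ is $C^1$, and $JF(x)$ is a $P$-matrix for all $x\in X$.

In the terminology of [7], a mapping $F$ on $\mathbb R^n$ is a $P_0$-function exactly when $x\mapsto\Lambda(F(a+\Lambda x)-F(a))$ is semimonotone for every point $a$ and every diagonal matrix $\Lambda$ with diagonal entries $\pm1$.

**Proposition 2.2.**

- (a) *The $P$-matrices form an open cone. It contains the positive definite matrices, symmetric or not, and is stable under addition of nonnegative diagonal matrices.*
- (b) *A GN-mapping is a $P$-function on every box contained in its domain.*
- (c) *A pointwise limit of $P_0$-functions is a $P_0$-function.*
- (d) *If $F$ is a $P_0$-function on a closed box $X$, then $F\circ\Pi_X$ is a $P_0$-function on $\mathbb R^n$.*

*Proof.* For (a) see [3]. Part (b) is the Gale–Nikaidô theorem [8] in the form given in [14]. For (c), fix two points and pass to a subsequence along which the index $i$ is constant. For (d), two points with the same projection have the same image. If their projections differ, use the index provided by the projections, noting that $\Pi_X$ acts by a nondecreasing function on each coordinate. $\square$

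**Example 2.3.** Let $F(x)=\big(\max\{x_2,0\},\ \min\{0,\max\{x_1,x_2\}\}\big)$ on $\mathbb R^2$. This is a $P_0$-function. Indeed, if $x_2=x_2'$, the index $1$ works. If $x_2>x_2'$ and the index $2$ fails, then $F_2(x)<F_2(x')\le0$. This forces $x_2<0$ and $x_1\ne x_1'$, so the index $1$ works again.

Hence $F+\frac18\mathrm{Id}$ is a piecewise linear $P$-function. For every $\delta>0$, its convolution with $\rho_\delta$ has at the origin the Jacobian

$$\begin{pmatrix}1/8&1/2\\1/8&1/4\end{pmatrix},$$

whose determinant is negative. The Jacobian of a smooth $P_0$-function has nonnegative principal minors [14], so none of these convolutions is a $P_0$-function.

We use the Hartman–Stampacchia theorem in its multivalued form (see [9]). If $\Phi$ is a cusco on a nonempty compact convex set $C$, there are $x\in C$ and $y\in\Phi(x)$ with $\langle y,v-x\rangle\ge0$ for all $v\in C$. When $C$ is a box, this inequality holds coordinate by coordinate. Likewise, for a closed box $X$,

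$$(x_i-x_i')(\nu_i-\nu_i')\ge0\qquad\text{for all } \nu\in N_X(x),\ \nu'\in N_X(x'),\ i\in I. \tag{2.1}$$

The next lemma is a form of the uniformity in graphical convergence of [17, Chapter 5].

**Lemma 2.4.** *Let continuous mappings $s^k$ on a closed convex set converge graphically to a multifunction $S$. If $S(a)$ is nonempty and bounded and $a^k\to a$, then $\operatorname{dist}(s^k(a^k),S(a))\to0$.*

*Proof.* Choose $b^k\to a$ such that $s^k(b^k)$ tends to a point of $S(a)$. Suppose that the distance in the statement exceeds some $\eta>0$ along a subsequence. For large $k$ in that subsequence, there is a point of the segment $[b^k,a^k]$ at which $s^k$ has distance exactly $\eta$ from $S(a)$. These values of $s^k$ are bounded, and their cluster points belong to $S(a)$ by graphical convergence. This is a contradiction. $\square$

## 3. STRAIGHTENING OF LEVEL SETS AND THE BASIC LEMMA

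We shall approximate a mapping $f$ by the step mapping $\lfloor f\rfloor$, which jumps on the sets $\{f_i\in\mathbb Z\}$. The aim of this section is to move these sets so that, wherever several of them meet, they cross like coordinate hyperplanes in the variables involved. After that, mollification becomes harmless. The descending induction and the adapted cutoff functions are modeled on control data for stratified sets [12], although no result of that theory is used.

Section 6 requires parameters. We therefore let $\Omega$ be an open subset of $\mathbb R^n\times E$, where $E$ is a locally compact separable metric space. Until Section 6 the reader may take $E$ to be a point.

For $x=(x_1,\dots,x_n,z)\in\Omega$ and $\alpha\subseteq I$, we write $x=(x_\alpha,x^\alpha)$. Here $x_\alpha=(x_i)_{i\in\alpha}$, and $x^\alpha$ lists all the other entries, including $z$. In this section a *box* $U=U_\alpha\times U^\alpha$ is a product of $n$ bounded open intervals and an open subset of $E$.

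For a continuous $f:\Omega\to\mathbb R^n$, put

$$I_f(x)=\{i\in I: f_i(x)\in\mathbb Z\}.$$

The cardinality of $I_f(x)$ is the *depth* of $x$. Since $I_f(u)\subseteq I_f(x)$ for $u$ near $x$, the points of depth at least $m$ form a closed subset of $\Omega$.

**Definition 3.1.** Let $f:\Omega\to\mathbb R^n$ be continuous.

- $f$ has *property $P(\alpha)$* on $U$ if, for all distinct $u,v\in U$ with $u^\alpha=v^\alpha$, there is $i\in\alpha$ with $(u_i-v_i)(f_i(u)-f_i(v))>0$.
- $f$ is *admissible* if every $x$ has a neighborhood on which $f$ has property $P(I_f(x))$.
- $f$ is *straight at $x$* if, with $\alpha=I_f(x)$, there are a box $U\ni x$ and a continuous $p:U^\alpha\to\mathbb R^\alpha$ such that
$$\operatorname{sgn}\big(f_i(u)-f_i(x)\big)=\operatorname{sgn}\big(u_i-p_i(u^\alpha)\big)\qquad(u\in U,\ i\in\alpha).$$
- A function $g:\Omega\to\mathbb R$ is *$f$-flat at $x$* if, on some box around $x$, it does not depend on the variables $u_i$ with $i\in I_f(x)$.

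Property $P(\alpha)$ implies property $P(\beta)$ for $\beta\subseteq\alpha$. The set where $f$ is straight is open, and so is the set where a given $g$ is $f$-flat. Both sets contain all points of depth zero.

A *chart of depth $m\ge1$* consists of a box $U$ with compact closure in $\Omega$, a set $\alpha$ of $m$ indices, and a continuous $p:U^\alpha\to U_\alpha$, subject to two conditions. First, the points of depth at least $m$ in $U$ are exactly those of

$$\Sigma=\{u\in U: u_\alpha=p(u^\alpha)\}.$$

Second, on $\Sigma$ we have $I_f=\alpha$ and $f_\alpha$ is constant. Each chart has a retraction $s:U\to\Sigma$, given by $s(u)=(p(u^\alpha),u^\alpha)$.

**Lemma 3.2.** *If $f$ is admissible, every point of depth $m\ge1$ lies in arbitrarily small charts of depth $m$.*

*Proof.* Let $x$ be the point, $\alpha=I_f(x)$ and $c=f_\alpha(x)$. Take a small box $W\ni x$, with compact closure in $\Omega$, on which $f$ has property $P(\alpha)$, $|f_\alpha-c|<1$, and $f_j\notin\mathbb Z$ for $j\notin\alpha$. A point of $W$ has depth at least $m$ exactly when $f_\alpha=c$ there.

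Let $C\subset W_\alpha$ be a closed cube centered at $x_\alpha$. For $w\in W^\alpha$, the variational inequality for $f_\alpha(\cdot,w)-c$ on $C$ has a solution $p(w)$. It is unique by (2.1) and property $P(\alpha)$. The map $p$ has a closed graph and takes values in a compact set, so it is continuous. Also $p(x^\alpha)=x_\alpha$.

Take $U_\alpha=\operatorname{int}C$ and $U^\alpha=p^{-1}(\operatorname{int}C)$. For $w\in U^\alpha$, the point $p(w)$ is the only zero of $f_\alpha(\cdot,w)-c$ in $U_\alpha$. $\square$

**Lemma 3.3.** *Let $f$ be admissible, $V\subseteq\Omega$ open, and $A\subset V$ compact. There is a continuous $\chi\ge0$ with compact support in $V$ that is positive on $A$ and $f$-flat everywhere. If $E$ is a point, $\chi$ can be taken of class $C^\infty$.*

*Proof.* We may assume $A\neq\emptyset$. Start with a continuous $g\ge0$ that has compact support in $V$ and is positive on $A$. We modify $g$ finitely many times, preserving these properties.

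Let $m\ge1$ and suppose that $g$ is flat at all points of depth greater than $m$. This is vacuous for $m=n$. The set $B$ of points of depth at least $m$ at which $g$ is not flat is compact, lies in $V$, and consists of points of depth $m$. By Lemma 3.2, $B$ is a finite union of compact sets $B_l$, each contained in a chart of depth $m$ inside $V$.

Consider $B_1$ and its chart, with box $U$, graph $\Sigma$ and retraction $s$. The set

$$\{u\in U:\ |g(s(u))-g(u)|<\min\nolimits_A g\}$$

is open and contains $B_1$. Choose a continuous $\theta$ with values in $[0,1]$, compactly supported in this set and equal to $1$ near $B_1$. Put

$$\tilde g=(1-\theta)g+\theta\,(g\circ s).$$

Then $\tilde g$ is nonnegative, compactly supported in $V$, and positive on $A$. Near $B_1$ it equals $g\circ s$, so it is flat at the points of $B_1$.

No flatness is lost at points of depth at least $m$. Indeed, if $g$ is flat at $x\in\Sigma$, then $g\circ s=g$ near $x$, and hence $\tilde g=g$ near $x$. The equality $\tilde g=g$ also holds near every point outside $U$.

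Treating $B_2,B_3,\dots$ in turn, we obtain a function that is flat at all points of depth at least $m$. Descending induction on $m$ gives an everywhere flat function, still denoted $g$.

Suppose now that $E$ is a point. Cover a compact neighborhood of $\operatorname{supp}g$ in $V$ by finitely many boxes, on each of which there is $\beta$ such that $I_f\subseteq\beta$ and $g$ is independent of $u_\beta$. This cover has a positive Lebesgue number. Hence $g*\rho_\delta$ is flat for small $\delta$, and it retains the other properties. $\square$

The next lemma is the main step.

**Lemma 3.4.** *Let $f$ be admissible, let $(U,\alpha,p)$ be a chart of depth $m$ with graph $\Sigma$, let $A\subset\Sigma$ be compact, and let $\varepsilon>0$. There is an admissible $\tilde f$ such that:*

- (a) *$|\tilde f-f|\le\varepsilon$, and $\tilde f=f$ outside a compact subset of $U$;*
- (b) *$f$ and $\tilde f$ have the same points of depth at least $m$, and they coincide at those points;*
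- (c) *$\tilde f$ is straight on $A$, and also at every point of depth at least $m$ at which $f$ is straight.*

*Proof.* Let $c$ be the value of $f_\alpha$ on $\Sigma$, and put $d_i(u)=u_i-p_i(u^\alpha)$ for $i\in\alpha$. There is an open set $V$ with $A\subset V\subseteq U$ on which $|f_\alpha-c|<\frac12$ and $I_f\subseteq\alpha$, and such that

$$\max_{i\in\alpha}\ d_i(u)\,(f_i(u)-c_i)>0\qquad\text{for } u\in V\setminus\Sigma. \tag{3.1}$$

To obtain (3.1), apply property $P(\alpha)$ near each point of $A$ to the pair $u$, $s(u)$.

Take $\chi$ from Lemma 3.3 for $A$ and $V$, and let $K=\operatorname{supp}\chi$. For $t\ge0$ set

$$\sigma_t(r)=\operatorname{sgn}(r)\max\{|r|-t,0\}.$$

This function is jointly continuous and nondecreasing in $r$, and $\sigma_0(r)=r$. For $\tau>0$ define, on $V$,

$$f^\tau_i=c_i+\sigma_{\tau\chi}(f_i-c_i)+\tau\chi\,d_i\qquad(i\in\alpha). \tag{3.2}$$

Leave the other components unchanged, and put $f^\tau=f$ outside $V$. Then $f^\tau$ is continuous, equals $f$ outside $K$, and tends uniformly to $f$ as $\tau\to0$. We show that $\tilde f=f^\tau$ works for small $\tau$. Part (a) is clear, and the remaining claims need to be checked only at points of $K$.

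*Admissibility.* Let $x\in K$ and $\beta=I_f(x)\subseteq\alpha$. Choose a box $W\ni x$ with compact closure in $V$ such that:

- $f$ has property $P(\beta)$ on $W$;
- $\chi$ is independent of $u_\beta$ on $W$;
- $f_j\notin\mathbb Z$ on $\overline W$ for $j\notin\beta$.

Finitely many such boxes cover $K$. For small $\tau$, we have $I_{f^\tau}\subseteq\beta$ on each of them.

Let $u\ne v$ in $W$ satisfy $u^\beta=v^\beta$. Then $t=\tau\chi$ takes the same value at $u$ and $v$, and $u^\alpha=v^\alpha$. Choose $i\in\beta$ with $(u_i-v_i)(f_i(u)-f_i(v))>0$. By (3.2),

$$(u_i-v_i)(f_i^\tau(u)-f_i^\tau(v))=(u_i-v_i)\big(\sigma_t(f_i(u)-c_i)-\sigma_t(f_i(v)-c_i)\big)+t(u_i-v_i)^2 .$$

Both terms on the right are nonnegative. The first is positive if $t=0$, and the second is positive if $t>0$. Thus $f^\tau$ has property $P(\beta)$ on $W$, and so $f^\tau$ is admissible.

*Part (b).* For small $\tau$ we have $I_{f^\tau}\subseteq\alpha$ and $|f^\tau_\alpha-c|<1$ on $K$. Hence a point of $K$ has depth at least $m$ for $f^\tau$ exactly when $f^\tau_\alpha=c$ there. On $\Sigma$ we have $f^\tau=f$. If $u\in K\setminus\Sigma$, take $i$ from (3.1) and put $t=\tau\chi(u)$. The same two cases give

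$$d_i(u)(f_i^\tau(u)-c_i)=d_i(u)\,\sigma_t(f_i(u)-c_i)+t\,d_i(u)^2>0 .$$

Thus $f_\alpha^\tau(u)\ne c$, which proves (b).

*Part (c).* Near a point of $A$ we have $|f_i-c_i|<\tau\chi$ for all $i\in\alpha$. There $f_i^\tau-c_i=\tau\chi d_i$ with $\chi>0$, so $f^\tau$ is straight on $A$.

Now let $f$ be straight at $x\in\Sigma\cap K$, with a function $\hat p$ as in Definition 3.1. Since $f_\alpha(p(w),w)=c$, we have $\hat p=p$ near $x^\alpha$. Hence $f_i-c_i$ and $d_i$ have the same sign near $x$. By (3.2), so does $f_i^\tau-c_i$. $\square$

**Lemma 3.5** (basic lemma). *For every admissible $f$ and every $\varepsilon>0$, there is an admissible $\tilde f$ that is straight at every point and satisfies $|\tilde f-f|\le\varepsilon$ on $\Omega$.*

*Proof.* We proceed by descending induction on $m=n,\dots,1$. Suppose that $f$ is straight at all points of depth greater than $m$. The set $B$ of points of depth at least $m$ at which $f$ is not straight is closed in $\Omega$ and consists of points of depth $m$. By Lemma 3.2 and a compact exhaustion of $\Omega$, there are a countable locally finite family of charts $U_k$ of depth $m$ and compact sets $A_k\subseteq B\cap U_k$ that cover $B$.

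Apply Lemma 3.4 successively to $A_1,A_2,\dots$, with errors $2^{-k}\varepsilon/n$. By part (b) of that lemma, each $U_k$ remains a chart after every modification. By local finiteness, the resulting sequence is eventually constant near each point. Its limit is therefore admissible, lies within $\varepsilon/n$ of $f$, and has the same points of depth at least $m$. By part (c), it is straight at all those points. $\square$

## 4. MAIN APPROXIMATION RESULTS

A mapping $\Theta$ on a box of $\mathbb R^n$ is called *$\alpha$-layered* if:

- $\Theta_j$ is constant for $j\notin\alpha$;
- for $i\in\alpha$, the component $\Theta_i$ depends only on $u_i$ and $u^\alpha$, and is nondecreasing in $u_i$.

Convolution preserves this property on a correspondingly smaller box. If $\Theta$ is smooth and layered, then $J\Theta+D$ is two-layer for every positive diagonal matrix $D$.

If $f$ is straight at $x$, then $\lfloor f\rfloor$ is $I_f(x)$-layered near $x$. Indeed, put $\alpha=I_f(x)$. The components with index outside $\alpha$ are locally constant. For $i\in\alpha$ and $u$ near $x$,

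$$\lfloor f_i(u)\rfloor=\begin{cases}f_i(x),&u_i\ge p_i(u^\alpha),\\ f_i(x)-1,&u_i<p_i(u^\alpha).\end{cases} \tag{4.1}$$

**Theorem 4.1.** *Let $\Omega\subseteq\mathbb R^n$ be open and $F:\Omega\to\mathbb R^n$ continuous. The following are equivalent:*

- (a) *$F$ is locally $P_0$;*
- (b) *for every $\varepsilon>0$ there is a $C^\infty$ mapping $G$ with $\sup_\Omega|G-F|\le\varepsilon$ whose Jacobian is two-layer at every point;*
- (c) *for every $\varepsilon>0$ there is a real-analytic GN-mapping $G$ with $\sup_\Omega|G-F|\le\varepsilon$;*
- (d) *$F$ is a $P_0$-function on every box contained in $\Omega$.*

*Proof.* (a)$\Rightarrow$(b): Let $a(x)=(\arctan x_1,\dots,\arctan x_n)$. The mapping $f^0=F/\varepsilon+a$ is locally a $P$-function, hence admissible. The basic lemma gives an admissible, everywhere straight $f$ with $|f-f^0|\le1$. Put $\Theta=\lfloor f\rfloor$.

Apply Lemma 3.3 to a locally finite cover of $\Omega$, and divide the resulting functions by their sum. This yields a locally finite $C^\infty$ partition of unity $\{\chi_k\}$ whose members are compactly supported and $f$-flat.

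By (4.1), every $x\in\Omega$ is the center of arbitrarily small cubes on which $\Theta$ is $I_f(x)$-layered and all the $\chi_k$ are independent of $u_{I_f(x)}$. We can therefore cover $\Omega$ by a locally finite family of open cubes $V_l$, with radii $r_l$ and index sets $\alpha_l$, such that both properties hold for $\alpha_l$ on the concentric cube of radius $2r_l$, which lies in $\Omega$.

For each $k$, choose $\delta_k>0$ smaller than $r_l$ for the finitely many $l$ such that $V_l$ meets $\operatorname{supp}\chi_k$. Require also that $|f(u)-f(v)|\le1$ whenever $u\in\operatorname{supp}\chi_k$ and $|u-v|\le\delta_k$. Define

$$H=\sum_k\chi_k\,(\Theta*\rho_{\delta_k}).$$

Then $H$ is $C^\infty$ and $|H-f|\le2$.

On $V_l$, every convolution that occurs in this sum is $\alpha_l$-layered, and its components outside $\alpha_l$ equal the corresponding constants of $\Theta$. The weights are nonnegative, sum to one, and do not depend on $u_{\alpha_l}$. Hence $H$ is $\alpha_l$-layered on $V_l$.

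It follows that $G=\varepsilon(H+a)$ has a two-layer Jacobian everywhere, and

$$|G-F|\le\varepsilon\big(|H-f|+|f-f^0|+2|a|\big)\le(3+\pi)\varepsilon .$$

Since $\varepsilon$ is arbitrary, (b) follows.

(b)$\Rightarrow$(c): We use Whitney's approximation theorem [20]. Given a $C^1$ mapping $G$ on $\Omega$ and a continuous function $\eta>0$, there is a real-analytic mapping whose values and first derivatives differ from those of $G$ by less than $\eta(x)$ at each $x$. Take $\eta(x)$ to be the minimum of $\varepsilon$ and the entrywise distance from $JG(x)$ to the set of matrices that are not $P$-matrices.

(c)$\Rightarrow$(d): Apply Proposition 2.2(b) and (c).

(d)$\Rightarrow$(a): This is immediate. $\square$

The approximations can be arranged in an analytic family, which is the form used in smoothing methods.

**Corollary 4.2.** *For every continuous $P_0$-function $F$ on $\mathbb R^n$ there is a real-analytic $G:(0,\infty)\times\mathbb R^n\to\mathbb R^n$ such that each $G(t,\cdot)$ is a GN-mapping and $|G(t,x)-F(x)|\le t$ for all $t$ and $x$.*

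*Proof.* The mapping $(t,x)\mapsto(0,F(x)/t)$ is a $P_0$-function of $n+1$ variables. By Theorem 4.1, it lies within distance $1$ of an analytic GN-mapping $(g_0,g)$. The Jacobian of $g$ with respect to $x$ is a principal submatrix of a $P$-matrix, so $G=tg$ works. $\square$

For $X=\mathbb R^n_+$, the next theorem identifies the continuous mappings that are approximable by GN-mappings in the sense of [7, Definition 6.5].

**Theorem 4.3.** *Let $X$ be a closed box and $F:X\to\mathbb R^n$ continuous. The following are equivalent:*

- (a) *$F$ is a $P_0$-function;*
- (b) *$F$ is a locally uniform limit on $X$ of polynomial mappings whose Jacobian is a $P$-matrix at every point of $\mathbb R^n$;*
- (c) *$F$ is a graphical limit of restrictions to $X$ of GN-mappings of $\mathbb R^n$.*

*Proof.* The implication (b)$\Rightarrow$(c) is clear. Under (c), Lemma 2.4 gives pointwise convergence, and (a) follows from Proposition 2.2(b) and (c).

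(a)$\Rightarrow$(b): Apply Theorem 4.1 to $F\circ\Pi_X$. It then suffices to approximate a $C^\infty$ GN-mapping $G$ of $\mathbb R^n$, on a given cube $[-R,R]^n$, by polynomial GN-mappings of $\mathbb R^n$.

We first modify $G$ outside the cube. Choose $\kappa\in C_c^\infty(\mathbb R)$ with $0\le\kappa\le1$ and $\kappa=1$ on $[-R-1,R+1]$, and put $\chi(x)=\prod_j\kappa(x_j)$. Choose a smooth nondecreasing $\varphi$ that vanishes on $[-R,R]$ and satisfies $\varphi'(t)=1$ for $|t|\ge R+1$. For $M>0$ let

$$\tilde G(x)=\chi(x)G(x)+(1-\chi(x))x+M(\varphi(x_1),\dots,\varphi(x_n)).$$

Then $\tilde G=G$ on the cube, and $J\tilde G=A+M\operatorname{diag}(\varphi'(x_j))$, where

$$A=A^0+(G(x)-x)\nabla\chi^{\top},\qquad A^0=\chi\,JG+(1-\chi)\mathrm{Id}.$$

Both matrices equal $\mathrm{Id}$ outside a compact set. Thus $A$ is bounded, and by Proposition 2.2(a) the principal minors of $A^0$ are bounded below by a positive constant.

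Given $x$, let $\beta=\{j:|x_j|\le R+1\}$. Let $\Lambda$ be the diagonal matrix with entries $0$ on $\beta$ and $1$ elsewhere. Since $\partial_j\chi(x)=0$ for $j\in\beta$, every $\gamma\subseteq I$ satisfies

$$\det(A+M\Lambda)_{\gamma\gamma}=M^{\#(\gamma\setminus\beta)}\big(\det A^0_{\gamma\cap\beta,\gamma\cap\beta}+O(1/M)\big)$$

uniformly in $x$, where the empty determinant is $1$. For large $M$, therefore, $A+M\Lambda$ is a $P$-matrix at every $x$. The matrix $J\tilde G$ is obtained from it by adding a nonnegative diagonal matrix, so $\tilde G$ is a GN-mapping.

Choose $r$ with $\operatorname{supp}\chi\subset\{\|x\|<r\}$. For $\|x\|\ge r$, the matrix $J\tilde G(x)$ is diagonal with entries at least $1$. Take a polynomial mapping $Q$ that is $C^1$-close to $\tilde G$ on $\{\|x\|\le2r\}$. If it is close enough, $JQ$ is a $P$-matrix on this ball and is positive definite for $r\le\|x\|\le2r$. Put

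$$h_m(x)=\Big(\frac{\|x\|^2}{2r^2}\Big)^m x .$$

As $m\to\infty$, we have $h_m\to0$ in $C^1$ on $\{\|x\|\le r\}$. Moreover, $Jh_m(x)$ is symmetric with eigenvalues at least $(\|x\|^2/2r^2)^m$. For large $m$, this number exceeds the operator norm of $JQ(x)$ whenever $\|x\|\ge2r$.

Hence, for large $m$, the Jacobian of $Q+h_m$ is a $P$-matrix on $\{\|x\|\le r\}$ and is positive definite elsewhere. The polynomial $Q+h_m$ is as close to $G$ on the cube as we wish. $\square$

**Remark 4.4.** Let $\mathcal Y$ be any class of $P$-matrices containing the two-layer matrices. By Theorem 4.1, on an open box the uniform closure of the smooth mappings with Jacobians in $\mathcal Y$ is the class of all continuous $P_0$-functions. This applies to the diagonally stable matrices, and to matrices with a positive diagonal that is dominant after scaling. When imposed pointwise on the Jacobian, these stronger conditions therefore yield no additional property that survives uniform limits.

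**Example 4.5.** The matrix

$$M=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix}$$

is a $P$-matrix. Theorem 4.1 gives, after subtraction of a constant, a smooth $G$ with two-layer Jacobians, $G(0)=0$, and $\|G(x)-Mx\|\le\varepsilon$ on $\mathbb R^3$.

Let $v$ be the orthogonal projection of $x$ onto the plane $x_1+x_2+x_3=0$. Then $\langle Mx,v\rangle=-\frac12\|v\|^2$. Along solutions of $\dot x=-G(x)$,

$$\frac{d}{dt}\,\frac{\|v\|^2}{2}\ \ge\ \frac{\|v\|^2}{2}-\varepsilon\|v\| .$$

Every solution with $\|v(0)\|>2\varepsilon$ is therefore unbounded. Yet at each point the Jacobian of the vector field is triangular up to a permutation and has a negative diagonal.

Thus diagonal dominance with weights depending on the point, the condition considered by Arrow and Hahn [1], does not by itself imply global stability of a vector field on $\mathbb R^3$. That stability of all the Jacobians is insufficient is known from counterexamples to the Markus–Yamabe conjecture, such as [2]. A related failure of pointwise conditions on the sign pattern appears in [16].

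## 5. UNIQUENESS, STABILITY, AND APPROXIMABLE PROBLEMS

Let $X$ be a closed box containing the origin, and put $X_r=X\cap[-r,r]^n$. For a cusco $\Phi$ on $X$, set

$$\mathcal S(q,\Phi)=\{x\in X:\ -q\in\Phi(x)+N_X(x)\}.$$

For $X=\mathbb R^n_+$ this is the solution set of (MCP). We identify singletons with their elements. The following lemma is a uniform version of known results, and its a priori bound follows the argument of Facchinei and Kanzow [5] (see also [15]).

**Lemma 5.1.** *Let $\mathcal G$ be a family of continuous $P_0$-functions on $X$ that is uniformly bounded on bounded sets, and let $D$ be positive diagonal. For $G\in\mathcal G$, the set $\mathcal S(q,G+D)$ is a single point, which depends continuously on $q$. It is bounded uniformly in $G$ when $q$ ranges over a bounded set.*

*Proof.* Uniqueness follows from (2.1), since $G+D$ is a $P$-function. Every solution on $X$ or on $X_r$ satisfies

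$$x_i\,(G_i(x)+D_{ii}x_i+q_i)\le0\qquad(i\in I), \tag{5.1}$$

as one sees by testing with the point obtained by replacing $x_i$ by $0$.

Suppose that an unbounded sequence $x^l$ satisfies (5.1) with $G^l\in\mathcal G$ and bounded $q^l$. Pass to a subsequence along which $|x^l_i|\to\infty$ for $i$ in a nonempty set $\gamma$, while the other coordinates stay bounded. Let $\hat x^l$ be obtained from $x^l$ by setting the coordinates in $\gamma$ to zero. For large $l$, the $P_0$-property gives $i\in\gamma$ with $x^l_i(G_i^l(x^l)-G_i^l(\hat x^l))\ge0$. By (5.1),

$$D_{ii}|x_i^l|\le|G^l(\hat x^l)|+|q^l|.$$

The right side is bounded, a contradiction.

This proves the bound. A solution on $X_r$ exists by the Hartman–Stampacchia theorem. For large $r$ it satisfies $|x|<r$, so it solves the problem on $X$. Continuity follows from uniqueness, the bound, and closedness of the graph. $\square$

In the nonlinear case, unique solvability for every $q$ does not force a $P$-matrix Jacobian. Megiddo and Kojima [13] characterized it by a homeomorphism property. The next theorem shows that, once uniqueness is required for all diagonal regularizations, the Jacobian condition is necessary up to approximation.

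**Theorem 5.2.** *For a cusco $\Phi$ on $X$, the following are equivalent:*

- (a) *$\mathcal S(q,\Phi+D)$ has at most one point for every $q$ and every positive diagonal $D$;*
- (b) *there are polynomial GN-mappings $G^k$ of $\mathbb R^n$ such that, for every positive diagonal $D$, the map $\mathcal S(\cdot,\Phi+D)$ is single-valued on all of $\mathbb R^n$ and is the locally uniform limit of $\mathcal S(\cdot,G^k+D)$;*
- (c) *$\mathcal S(q,\Phi+\mathrm{Id})$ has at most one point for every $q$, and there are GN-mappings $G^k$ of $\mathbb R^n$ such that $\mathcal S(\cdot,G^k)\to\mathcal S(\cdot,\Phi)$ graphically.*

*If these conditions hold, one sequence serves in both* (b) *and* (c)*, and it can be chosen with each $\mathcal S(\cdot,G^k)$ single-valued and continuous on $\mathbb R^n$.*

*Proof.* Put $T=\Phi+N_X$. Its graph is closed.

(a)$\Rightarrow$(b): For distinct points $(x,w)$ and $(x',w')$ of $\operatorname{gph}T$, there is an index $i$ with

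$$(x_i-x_i',\,w_i-w_i')\ne(0,0)\quad\text{and}\quad(x_i-x_i')(w_i-w_i')\ge0. \tag{5.2}$$

Otherwise $x\neq x'$ and $w-w'=-D(x-x')$ for some positive diagonal $D$, which contradicts (a).

We first construct a Yosida approximation. Let $C_r=\sup\{|y|:y\in\Phi(X_r)\}$. Take $\lambda>0$ with $\lambda C_{r+1}<1$, and let $\zeta\in X_r$. Apply the Hartman–Stampacchia theorem to $x\mapsto x-\zeta+\lambda\Phi(x)$ on $X_{r+1}$. It gives $x$ and $y\in\Phi(x)$ with $x=\Pi_{X_{r+1}}(\zeta-\lambda y)$. Hence $|x-\zeta|\le\lambda C_{r+1}<1$. In particular $|x|<r+1$, so $w=(\zeta-x)/\lambda$ satisfies

$$w\in T(x),\qquad x+\lambda w=\zeta,\qquad |w|\le C_{r+1}. \tag{5.3}$$

By (5.2), the first two conditions determine $(x,w)$ uniquely. The map $Y_\lambda:\zeta\mapsto w$ is bounded on $X_r$ and has a closed graph, so it is continuous. It is also a $P_0$-function: for $\zeta\ne\zeta'$, the index in (5.2) satisfies $\zeta_i\neq\zeta_i'$ and $(\zeta_i-\zeta_i')(w_i-w_i')\ge0$.

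Choose $\lambda_k>0$ with $\lambda_kC_{k+1}<1/k$. Theorem 4.3 gives a polynomial GN-mapping $Q^k$ of $\mathbb R^n$ with $|Q^k-Y_{\lambda_k}|\le1/k$ on $X_k$. Put $G^k=Q^k+k^{-2}\mathrm{Id}$. Lemma 5.1, applied to $Q^k$, shows that $\mathcal S(\cdot,G^k)$ is single-valued and continuous.

By (5.3), used for each fixed $r\le k$, the $G^k$ are uniformly bounded on bounded subsets of $X$. Also, for $\zeta\in X_k$, the point $(\zeta,G^k(\zeta))$ lies within $2/k$ of $\operatorname{gph}T$.

Fix $D$, let $q^k\to q$, and put $x^k=\mathcal S(q^k,G^k+D)$. This sequence is bounded by Lemma 5.1. Let $x$ be a cluster point. Along a subsequence, $x^k\to x$ and $G^k(x^k)\to w$ for some $w\in T(x)$. The vectors

$$-q^k-Dx^k-G^k(x^k)\in N_X(x^k)$$

then converge to an element of $N_X(x)$. Since $T(x)+N_X(x)=T(x)$, we obtain $x\in\mathcal S(q,\Phi+D)$. By (a) this is the only solution, so the whole sequence converges to it. As this holds for every sequence $q^k\to q$, the convergence is locally uniform.

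(b)$\Rightarrow$(c): Take $D=\mathrm{Id}$. Locally uniform convergence of continuous maps implies graphical convergence. For any $\Psi$, the linear isomorphism $(q,x)\mapsto(q+x,x)$ carries the graph of $\mathcal S(\cdot,\Psi+\mathrm{Id})$ onto that of $\mathcal S(\cdot,\Psi)$.

(c)$\Rightarrow$(a): The maps $s^k=\mathcal S(\cdot,G^k+\mathrm{Id})$ are single-valued and continuous by Lemma 5.1. By the same isomorphism, they converge graphically to $\mathcal S(\cdot,\Phi+\mathrm{Id})$.

Suppose that $x\ne x'$ both lie in $\mathcal S(q,\Phi+D)$. Put $b=q+Dx-x$ and $b'=q+Dx'-x'$. Then $\mathcal S(b,\Phi+\mathrm{Id})=\{x\}$ and $\mathcal S(b',\Phi+\mathrm{Id})=\{x'\}$. Lemma 2.4 gives

$$\xi^k:=s^k(b)-s^k(b')\ \longrightarrow\ \xi:=x-x'\ne0 .$$

For large $k$, Proposition 2.2(b) and (2.1) provide an index $i$ with $\xi_i^k\,(b_i'-b_i-\xi_i^k)>0$. In particular $b_i\ne b_i'$. Fix $i$ along a subsequence and pass to the limit. Since $b_i'-b_i=(1-D_{ii})\xi_i$, we get $-D_{ii}\xi_i^2\ge0$. Thus $\xi_i=0$ and $b_i=b_i'$, a contradiction. $\square$

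Call a cusco $\Phi$ a *$P_0$-multifunction* if, whenever $x\ne x'$, $y\in\Phi(x)$ and $y'\in\Phi(x')$, there is $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(y_i-y_i')\ge0$.

**Corollary 5.3.** *Let $\Phi$ be a cusco on $X$ that is a $P_0$-multifunction. There are polynomial GN-mappings $G^k$ of $\mathbb R^n$, each with a unique solution for every $q$, such that:*

- (a) *every $x\in\mathcal S(q,\Phi)$ is the limit of $\mathcal S(q^k,G^k)$ for some $q^k\to q$;*
- (b) *if $\mathcal S(q,\Phi)$ is nonempty and bounded, then $\operatorname{dist}(\mathcal S(q^k,G^k),\mathcal S(q,\Phi))\to0$ for every $q^k\to q$;*
- (c) *if $X=\mathbb R^n$, then $G^k\to\Phi$ graphically.*

*Proof.* By (2.1), condition (a) of Theorem 5.2 holds. Part (a) follows from the graphical convergence in that theorem, and part (b) from Lemma 2.4. If $X=\mathbb R^n$, then $\mathcal S(\cdot,\Phi)$ is the inverse of $-\Phi$, which gives (c). $\square$

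**Example 5.4.** The uniqueness requirement in Theorem 5.2(c) cannot be omitted. On $X=\mathbb R^2_+$, let $\Phi(x)=\{0\}\times\operatorname{Sgn}(x_1-1)$, where $\operatorname{Sgn}$ is the sign multifunction with $\operatorname{Sgn}(0)=[-1,1]$. The GN-mappings

$$G^k(x)=\big(x_1/k,\ \tanh(k(x_1-1))+x_2/k\big)$$

satisfy $\mathcal S(\cdot,G^k)\to\mathcal S(\cdot,\Phi)$ graphically. However, $\mathcal S((-1,-2),\Phi+\mathrm{Id})=\{1\}\times[1,3]$.

## 6. ESTIMATES FOR THE APPROXIMATING MAPPINGS

Recall that $F$ is a *uniform $P$-function* if, for some $\mu>0$,

$$\max_i\,(x_i-x_i')(F_i(x)-F_i(x'))\ge2\mu|x-x'|^2\qquad\text{for all } x,x'.$$

In that case $F-2\mu\,\mathrm{Id}$ is a $P_0$-function. We obtain uniform estimates by straightening all Lipschitz mappings of this kind simultaneously.

**Theorem 6.1.** *Let $L,\mu>0$. There are constants $K_1,K_2,\dots$, depending only on $n$, $L$ and $\mu$, with the following property. Suppose that $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz for $|\cdot|$ and that $F-2\mu\,\mathrm{Id}$ is a $P_0$-function. Then for every $\varepsilon>0$ there is a $C^\infty$ mapping $G$ such that, on all of $\mathbb R^n$:*

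- (a) *$|G-F|\le\varepsilon$;*
- (b) *$JG$ is two-layer, with diagonal entries at least $\mu$;*
- (c) *the partial derivatives of $G$ of order $k\ge1$ are bounded by $K_k\,\varepsilon^{1-k}$.*

*Proof.* Let $E$ be the set of $(L+\mu)$-Lipschitz mappings $z:\mathbb R^n\to\mathbb R^n$ for which $z-\mu\,\mathrm{Id}$ is a $P_0$-function. Give it the topology of locally uniform convergence. By Ascoli's theorem and Proposition 2.2(c), the sets $\{z\in E:|z(0)|\le r\}$ are compact. Hence $E$ is locally compact, separable and metrizable. On $\Omega=\mathbb R^n\times E$, the mapping $f(u,z)=z(u)$ is admissible.

The group $\mathbb Z^n\times\mathbb Z^n$ acts on $\Omega$ by

$$(a,b)\cdot(u,z)=\big(u-a,\ z(\cdot+a)+b\big).$$

Call a mapping $g$ *equivariant* if $g((a,b)\cdot x)=g(x)+b$ for all $a,b,x$. The mapping $f$ is equivariant. We use three properties of the action:

- for an equivariant mapping, it preserves depth, charts, the properties $P(\alpha)$, and straightness;
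- every orbit meets the compact set $\Omega_0=\{(u,z):u\in[0,1]^n,\ z(0)\in[0,1]^n\}$;
- if $u$ and $z(0)$ each vary by less than $1$ on a box, the images of that box are pairwise disjoint and form a locally finite family.

We now carry out the proof of the basic lemma equivariantly. At depth $m$, the set $B$ in that proof is invariant. Cover $B\cap\Omega_0$ by finitely many compact sets $A_l\subseteq B$, each lying in a chart $U_l$ small enough for the third property. For each $l$ in turn, apply Lemma 3.4 in $U_l$ and copy the increment $\tilde f-f$ to all images of $U_l$.

The result is equivariant. Near each point it agrees either with the previous mapping or with an image of the single modification. It is therefore admissible, and conclusions (b) and (c) of Lemma 3.4 hold with $A_l$ replaced by its orbit. These orbits cover $B$. After finitely many steps we obtain an equivariant, everywhere straight $\tilde f$ with $|\tilde f-f|\le1$.

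Put $\Theta_z=\lfloor\tilde f(\cdot,z)\rfloor$. By (4.1), every point of $\Omega$ has a box neighborhood on which the mappings $\Theta_z$ are layered. By compactness of $\Omega_0$ and equivariance, there is $\delta\in(0,1]$, depending only on $n,L,\mu$, such that every $\Theta_z$ is layered on every open cube of radius $2\delta$. The index set may depend on $z$ and on the cube.

Hence $H_z=\Theta_z*\rho_\delta$ is smooth and locally layered. With $c=2+L+\mu$, we have $|\Theta_z(u-v)-z(u)|\le c$ for $|v|\le\delta$. Therefore $|H_z-z|\le c$, and for every nonzero multi-index $\gamma$,

$$|\partial^\gamma H_z(u)|=\Big|\int\big(\Theta_z(u-v)-z(u)\big)\,\partial^\gamma\rho_\delta(v)\,dv\Big|\le c\,\|\partial^\gamma\rho_\delta\|_{L^1}.$$

Given $F$ and $\varepsilon$, put $h=\varepsilon/c$ and $z(u)=F(hu)/h-\mu u$. Then $z\in E$, and

$$G(x)=\mu x+h\,H_z(x/h)$$

satisfies (a), (b) and (c). $\square$

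**Remark 6.2.** By (b) and (c), the inverse of every principal submatrix of $JG$ has entries bounded by $\max\{1/\mu,\ K_1/\mu^2\}$. By Hadamard's global inverse theorem, the mappings $G$ are diffeomorphisms of $\mathbb R^n$ with bi-Lipschitz constants independent of $\varepsilon$. Each linearized complementarity problem for $G$ can be solved by back substitution.

The constants $K_k$ come from a compactness argument and are not explicit. The theorem does not assert that $JG$ converges pointwise to $JF$. This would be incompatible with (b) already for a linear $F$ in dimension $n\geq2$ whose matrix has no zero entries.
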